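\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\poly}{poly}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\soff}{\sigma_{\mathrm{off}}}
\newcommand{\sH}{\sigma_{\mathrm{H}}}
\newcommand{\stest}{\sigma_{\mathrm{test}}}
\newcommand{\MH}{M_{\mathrm{H}}}
\newcommand{\xon}{x_{\mathrm{on}}}
\newcommand{\xoff}{x_{\mathrm{off}}}
\newcommand{\Fd}{\mathcal{F}_{\mathrm{dom}}}
\newcommand{\Fr}{\mathcal{F}_{\mathrm{res}}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caO}{\mathcal{O}}
\newcommand{\fku}{\mathfrak{u}}

\title{An Elementary Analysis of\\ Quantum Phase Estimation by Compressed Sensing}
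\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Zhou and Takahashi proposed a Heisenberg-limited algorithm for quantum phase estimation that minimizes a 1-norm over a family of shifted Fourier grids. We give a short proof of their recovery theorem. It rests on one observation: on every shifted grid, the imaginary part of the spectrum controls the distance from the spectrum to a sparse vector. A single estimate then covers all shifts, and scalar concentration replaces the theory of the restricted isometry property. The proof also shows that the validation step of the algorithm can be omitted, which answers a question of the same authors. We display one signal-dependent constant that is implicit in the original theorem, and we correct its statement in two boundary cases.
\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) \cite{kitaev} asks for an eigenvalue of a Hamiltonian $H$, given its time evolution and a state $|\Phi\rangle$ that overlaps the corresponding eigenvector. On early fault-tolerant devices, one measures $\langle\Phi|e^{-\rmi Ht}|\Phi\rangle$ at a few times with a single ancilla qubit and leaves the rest to a classical computer \cite{somma,lintong,dinglin}. Yi, Zhou and Takahashi \cite{yzt} perform the classical step by compressed sensing. Energies need not lie on the Fourier grid, so their algorithm tries many shifts of the grid and solves a 1-norm minimization on each. It validates the solutions on a second sample and keeps the surviving solution of least 1-norm.

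The guarantee for this algorithm is Theorem~2 of \cite{yzt}. Its proof uses eleven lemmas, together with the restricted isometry property (RIP) of random Fourier matrices \cite{rv} and the RIP recovery theorem \cite{candes}. The proof given here has four short lemmas and is simpler in three respects:
\begin{itemize}
\item No theorem of compressed sensing is imported. The probabilistic input consists of Bernstein's inequality and Hoeffding's lemma.
\item Shifts are not divided into good and bad ones, and there is no union bound over shifts.
\item The second sample plays no part in bounding the error.
\end{itemize}
In words, the result is the following.

\begin{theorem}[Informal]
Let the dominant frequencies of a length-$N$ signal be $N^{-1}$ apart, and let its off-grid component, residual weight and measurement noise be $\caO(\sigma_0)$. From $\poly\log N$ sample times, the algorithm of \cite{yzt} finds the ground energy within $\caO(\sigma_0/(Np_{\min}))$, where $p_{\min}$ is a lower bound on the dominant weights. This holds with or without the validation step.
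\end{theorem}

Section~\ref{sec:idea} fixes notation, reviews related work and explains the idea. Section~\ref{sec:main} recalls the algorithm and states the theorem precisely, and Sec.~\ref{sec:disc} discusses what remains open. The complete proof occupies Appendices~\ref{app:standard}--\ref{app:technical}. Appendix~\ref{app:example}, which the proof does not use, shows that the bound on the grid shift has the right dependence on the signal.

\section{Main idea}\label{sec:idea}

\subsection{Setup}

Write $[N]=\{0,\dots,N-1\}$ and $e(\theta)=e^{-\rmi2\pi\theta}$, so that
\begin{equation}\label{eq:chord}
4\operatorname{dist}(\theta,\mathbb Z)\le|1-e(\theta)|\le2\pi|\theta|.
\end{equation}
Logarithms are natural, and $\delta_n$ is the unit vector at $n\bmod N$. We take the unit time step to be $1$, as the output formula of \cite{yzt} does. An energy $E\in[0,2\pi)$ then corresponds to the frequency $f=E/2\pi$, and the ideal signal is
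\[
y^0_t=\langle\Phi|e^{-\rmi Ht}|\Phi\rangle=\sum_{f\in\Fd\sqcup\Fr}p_f\,e(ft),\qquad t\in[N],\quad p_f\ge0,\quad\sum_fp_f=1.
\]
The residual frequencies have total weight $\rho=\sum_{f\in\Fr}p_f$. The dominant ones satisfy
\begin{equation}\label{eq:signal}
|\Fd|=S,\qquad p_f\ge p_{\min},\qquad\operatorname{dist}(f-g,\mathbb Z)\ge1/N\qquad(f,g\in\Fd,\ f\ne g).
\end{equation}

For $\nu\in\mathbb R$, the shifted Fourier matrix is $(F_\nu)_{tk}=e((k+\nu)t/N)$, with $t,k\in[N]$. Adding an integer to $\nu$ permutes its columns cyclically. For $\caT\subset[N]$ we put $\|v\|_\caT^2=|\caT|^{-1}\sum_{t\in\caT}|v_t|^2$, so Parseval's identity reads $\|F_\nu v\|_{[N]}=\|v\|_2$. The \emph{spectrum at shift $\nu$} is
\[
x^\nu=F_\nu^{-1}y^0\in\mathbb C^N,\qquad\|x^\nu\|_2\le1.
\]
Following \cite{yzt}, let $\fku\in[-\frac12,\frac12]$ minimize $\|\im x^\nu\|_2$, and set
\[
\xon=\re x^\fku,\qquad\xoff=\im x^\fku,\qquad\soff=\|F_\fku\xoff\|_\infty\ge\|\xoff\|_2 .
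\]

\subsection{Previous work}

The algorithm, the signal model and the theorem are due to \cite{yzt}, and we know of no other proof of the theorem. Our starting identity, Eq.~\eqref{eq:reflection}, appears there at $\nu=\fku$. That paper also bounds the 1-norm of the spectral leakage, in the tradition of work on basis mismatch \cite{chi}. Castaldo and Corni \cite{castaldo} later combined gridless compressed sensing with the MUSIC method. Theirs is a different algorithm, whose Heisenberg scaling is supported numerically.

Our tools are classical. The cone inequality for 1-norm minimizers is the one used by Cand\`es, Romberg and Tao \cite{crt}. Combining it with an entrywise bound on the Gram matrix is the coherence method of Donoho, Elad and Temlyakov \cite{det}; see also \cite{vdgb}. The sine window of Appendix~\ref{app:ingham} is Ingham's \cite{ingham}. The discrete Ingham inequality of Liao and Fannjiang \cite{liao} needs a gap somewhat larger than $1/N$, so we prove the version we use. The Taylor expansion in Appendix~\ref{app:leak} is the perturbation argument of Duffin and Eachus \cite{duffin}. What we add is the following way of applying these tools when the grid is unknown.

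\subsection{One estimate for all shifts}

The usual analysis of 1-norm minimization needs a nearly sparse target, and at a wrong shift $x^\nu$ is far from sparse. For this reason \cite{yzt} first excludes wrong shifts by validation.

However, the algorithm searches over \emph{real} vectors $s$. The error $h=s-x^\nu$ therefore satisfies $\|\im x^\nu\|_2\le\|h\|_2$. We show that $\|\im x^\nu\|_2$ controls the distance from $x^\nu$ to an $S$-sparse vector, whatever $\nu$ is. Thus the lack of sparsity is bounded by the very error that we want to estimate. The cone inequality then gives
\[
\|h\|_1=\caO(\sqrt S\log N)\,(\|h\|_2+\sigma_0)
\]
for every candidate whose 1-norm is small enough to win. A random sample of polylogarithmic size measures the 2-norm of all such vectors. Since $h$ is small on the sample, it is small.

\section{Main results}\label{sec:main}

\subsection{Algorithm}

We recall Algorithm~2 of \cite{yzt}, writing $\vartheta$ for the threshold in its last step.
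\begin{enumerate}
\item Form $\caT$ by keeping each $t\in[N]$ independently with probability $r$. For $t\in\caT$, estimate each of $\re y^0_t$ and $\im y^0_t$ by the mean of $\MH$ Hadamard tests, whose outcomes are independent and equal to $\pm1$. Call the result $y_t$. Draw a second sample $(\caT_2,y')$ in the same way.
\item For each trial shift $\nu=-\frac12+j/J$ with $0\le j<J$, let $s_\nu$ solve
\begin{equation}\label{eq:program}
\min_{s\in\mathbb R^N}\|s\|_1\quad\text{subject to}\quad\|F_\nu s-y\|_\caT\le\sigma.
\end{equation}
If the program is infeasible, put $s_\nu=(1,\dots,1)$.
\item (Validation.) Give $\nu$ the score $\|s_\nu\|_1$ if $\|F_\nu s_\nu-y'\|_{\caT_2}<\stest$, and the score $N+1$ otherwise. Let $\nu_*$ have the least score.
\item Put $\caK=\{k:(s_{\nu_*})_k\ge\vartheta\}$. Output $\nu_*$, $s_{\nu_*}$ and $E^*=2\pi(\min\caK+\nu_*)/N$.
\end{enumerate}
In \cite{yzt}, $\MH$ is a large multiple of $\sH^{-2}\log(|\caT|/\delta)$, where $\sH$ is the noise tolerance and $\delta$ is a failure probability. We only need $\MH\ge8\sH^{-2}$.

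\subsection{Statement of the main theorem}

We keep the following hypotheses of \cite[Theorem~2]{yzt}. For some $\sigma_0>0$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
N\ge100,\qquad\beta\equiv\frac{4\pi\sqrt S}{\sqrt3\log N}<1,\qquad\rho=\caO(\soff),\qquad\soff,\sH\le\sigma_0,\\
p_{\min}\gg S\sigma_0,\qquad J\ge\frac{\log N}{\sqrt S\sigma_0},\qquad\frac{2\sigma_0}{1-\beta}\le\sigma=\caO(\sigma_0).
\end{gathered}
\end{equation}
Here $\gg$ means that the ratio exceeds a sufficiently large constant, which depends only on the two implied constants. The further hypothesis $\|\xon\|_2\gg\|\xon\|_1/\sqrt N$ of \cite{yzt} will not be needed. Put
\[
\eta=\sigma+\rho=\caO(\sigma_0),\qquad L=\sqrt S\log N.
\]
Equation~\eqref{eq:hyp} gives $S<(\log N)^2/50$, $2\pi/J<\beta\sigma_0$ and $\sigma\ge2\sigma_0(1+\beta)$. Hence
\begin{equation}\label{eq:used}
S\le N/50,\qquad\sigma>\soff+\sH+2\pi/J,\qquad p_{\min}\ge10^3\sqrt S\,\eta.
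\end{equation}
Apart from $N\ge100$, the error analysis uses Eq.~\eqref{eq:hyp} only through these three inequalities.

Given any shift $\nu$, round each frequency to the shifted grid:
\[
Nf=n_f(\nu)+\nu+d_f(\nu),\qquad n_f(\nu)\in\mathbb Z,\quad-\tfrac12\le d_f(\nu)<\tfrac12.
\]
By the gap condition, the integers $n_f(\nu)$ with $f\in\Fd$ are distinct modulo $N$. Define
\[
a^\nu=\sum_{f\in\Fd}p_f\,\delta_{n_f(\nu)},\qquad\Delta(\nu)=\Big(\sum_{f\in\Fd}p_f^2\,d_f(\nu)^2\Big)^{1/2},\qquad\varepsilon(\nu)=\|\im x^\nu\|_2+\rho.
\]
The vector $a^\nu$ is $S$-sparse, and its norms do not depend on $\nu$. Also $\varepsilon(\fku)\le\soff+\rho\le\eta$.

The next two lemmas assume Eqs.~\eqref{eq:signal} and \eqref{eq:hyp} and are proved in Appendix~\ref{app:technical}. The first says that the spectrum can be nearly real only if the dominant frequencies are near the grid.

\begin{lemma}\label{lem:grid}
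For every $\nu\in\mathbb R$, we have $\Delta(\nu)\le\varepsilon(\nu)$.
\end{lemma}

The second says that the spectrum is then nearly sparse.

\begin{lemma}\label{lem:sparse}
For every $\nu\in\mathbb R$, we have $\|x^\nu-a^\nu\|_2\le46\,\varepsilon(\nu)$ and $\|x^\nu-a^\nu\|_1\le18L\,\varepsilon(\nu)$.
\end{lemma}

The theorem follows from these lemmas in three steps, carried out in Appendix~\ref{app:proof}.
\begin{itemize}
\item At any shift, a feasible $s$ with $\|s\|_1\le\|\xon\|_1$ lies within $5\eta$ of $x^\nu$ and passes validation.
\item The vector $\xon$ is feasible at a trial shift next to $\fku$, so the winner is such an $s$.
\item Consequently $\varepsilon(\nu_*)\le6\eta$, and the two lemmas turn this into all three error bounds.
\end{itemize}

\begin{theorem}[{cf.\ \cite[Theorem~2]{yzt}}]\label{thm:main}
Assume Eqs.~\eqref{eq:signal} and \eqref{eq:hyp}. Let $C$ be a sufficiently large absolute constant, and run the algorithm with
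\begin{equation}\label{eq:rate}
r\ge\min\{1,\ CN^{-1}S^2\log^5N\},\qquad\stest>9\eta.
\end{equation}
With probability at least $1-N^{-10}$, the following hold. Taking the representative of $\fku$ modulo $1$ nearest to $\nu_*$, with $\xon$ indexed accordingly,
\begin{equation}\label{eq:concl}
|\nu_*-\fku|\le\frac{8\eta}{\|\xon\|_2},\qquad\|s_{\nu_*}-\xon\|_2\le330\,\eta.
\end{equation}
Suppose also that the ground energy satisfies $E_0/2\pi\in\Fd\subset[0,1-1/N]$. Then for $\vartheta=p_{\min}/2$, and more generally for $300\eta\le\vartheta\le\min_{f\in\Fd}p_f-300\eta$,
\begin{equation}\label{eq:energy}
|E^*-E_0|\le\frac{12\pi\eta}{Np_{\min}}.
\end{equation}
\end{theorem}

Since $S<\log^2N$, the least rate in Eq.~\eqref{eq:rate} is $\caO(N^{-1}S\log^7N)$. This is within the budget $\caO(N^{-1}S\log^2(S)\poly\log N)$ of \cite{yzt}, and the total evolution time is $\caO(\MH N\poly\log N)$. As $\eta=\caO(\sigma_0)$, the choice $\stest=10\eta$ gives the three conclusions of \cite[Theorem~2]{yzt}. The choice $\stest=\infty$ removes validation. The following remarks account for the places where our statement reads differently from the original.

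\begin{remark}[The constant in the first bound]
Reference~\cite{yzt} writes this bound as $\caO(\sigma_0)$. Its proof arrives at $C[\xon]^{-1}\caO(\sigma_0)$, for a quantity $C[\xon]\le2\|\xon\|_2$, and treats the prefactor as a constant. Equation~\eqref{eq:concl} is the same bound with the prefactor displayed. Appendix~\ref{app:example} shows that the error of the algorithm does grow with this prefactor.
\end{remark}

\begin{remark}[Wrap-around]
Shifts and frequencies are determined only modulo $1$, so we measure their distances on the circle. The choice of representative matters only if $\fku$ is within the error bound of $\pm\frac12$. The condition $\Fd\subset[0,1-1/N]$ is not stated in \cite{yzt}, but Eq.~\eqref{eq:energy} is false without some condition of this kind. Indeed, the output always has $E^*/2\pi<1-1/(2N)$, so it misses the single frequency $1-1/(4N)$ however small $\sigma_0$ is.
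\end{remark}

\begin{remark}[The threshold]
Reference~\cite{yzt} takes $\vartheta=p_{\min}$. Theorem~\ref{thm:main} covers this choice whenever the dominant weights exceed $p_{\min}$ by $300\eta$, and some margin is necessary. For a single frequency with $p_f=p_{\min}=1$, the strict inequality in Eq.~\eqref{eq:feasible} lets us scale $\xon$ down. Then $\|s_{\nu_*}\|_1<1$, and the threshold $p_{\min}$ leaves $\caK$ empty.
\end{remark}

\section{Discussions}\label{sec:disc}

We have derived the recovery theorem of \cite{yzt} from one property of the signal: a nearly real spectrum is nearly sparse. This property holds at every shift, so the 1-norm locates the grid without help. The authors of \cite{yzt} observed numerically that validation could be skipped and asked for a proof. Theorem~\ref{thm:main} with $\stest=\infty$ provides one.

Two questions remain.
\begin{itemize}
\item We have not optimized the sample size $\caO(S^2\log^5N)$. The square of $S$ comes from using coherence in place of RIP, and it is affordable because the theorem assumes $S<\log^2N$. How many samples does the algorithm really need?
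\item The entries of $a^\nu$ are nonnegative. Can a sign constraint in Eq.~\eqref{eq:program} be used to lower the power of $\log N$?
\end{itemize}

\appendix

\section{Standard results on random sampling}\label{app:standard}

We use two textbook facts \cite[Chapter~2]{blm}.
\begin{itemize}
\item \emph{Bernstein's inequality.} Consider independent centered real variables, bounded by $1$ in modulus, with total variance at most $m$. Their sum exceeds $\lambda$ in modulus with probability at most $2\exp(-\lambda^2/(2m+2\lambda/3))$.
\item \emph{Hoeffding's lemma.} If $X$ is the mean of $M$ independent $\pm1$ variables minus its expectation, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(2M)}$ for all real $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:sample}
Let $m=rN$ and $0<\gamma\le1$. Except with probability at most $4Ne^{-\gamma^4m/20}+e^{-m/2}$,
\begin{equation}\label{eq:event}
\|y-y^0\|_\caT\le\sH\qquad\text{and}\qquad\big|\,\|F_\nu v\|_\caT-\|v\|_2\big|\le\gamma\|v\|_1\quad\text{for all }\nu\in\mathbb R,\ v\in\mathbb C^N.
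\end{equation}
If $r=1$, the first term of the probability can be dropped.
\end{lemma}

\begin{proof}
For $k\in[N]$ let $Z_k=\sum_{t\in[N]}(1_{t\in\caT}-r)\,e(kt/N)$. Apply Bernstein's inequality to the real and imaginary parts, with $\lambda=\gamma^2m/3$. Except with probability $4Ne^{-\gamma^4m/20}$, all $|Z_k|\le\gamma^2m/2$. If $r=1$, all $Z_k$ vanish. The case $k=0$ gives $m/2\le|\caT|\le3m/2$, and the other cases give $|\sum_{t\in\caT}e(kt/N)|\le\gamma^2|\caT|$. So the matrix of the quadratic form $\|F_\nu v\|_\caT^2$, which does not depend on $\nu$, has unit diagonal and off-diagonal entries of modulus at most $\gamma^2$. Therefore
\[
\big|\,\|F_\nu v\|_\caT-\|v\|_2\big|^2\le\big|\,\|F_\nu v\|_\caT^2-\|v\|_2^2\big|\le\gamma^2\|v\|_1^2.
\]

Now fix such a $\caT$, and let $X$ be one of the $2|\caT|$ independent real and imaginary parts of $y-y^0$. Averaging Hoeffding's lemma over a centered Gaussian $\lambda$ of variance $\MH/2$ gives $\mathbb Ee^{\MH X^2/4}\le\sqrt2$. By Markov's inequality,
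\[
\Pr\big[\|y-y^0\|_\caT>\sH\big]\le\big(2e^{-\MH\sH^2/4}\big)^{|\caT|}\le e^{-|\caT|}\le e^{-m/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Take $\gamma=1/(120L)$. By Lemma~\ref{lem:sample} and Eq.~\eqref{eq:rate}, both samples satisfy Eq.~\eqref{eq:event} with probability at least $1-N^{-10}$. We work on this event, and the rest of the argument is deterministic.

\begin{lemma}[One estimate for all shifts]\label{lem:key}
Let $\nu\in\mathbb R$ and $s\in\mathbb R^N$ satisfy $\|F_\nu s-y\|_\caT\le\sigma$ and $\|s\|_1\le\|\xon\|_1$. Then $h=s-x^\nu$ satisfies $\|h\|_2\le5\eta$ and $\|h\|_1\le360L\eta$, and $s$ passes validation.
\end{lemma}

\begin{proof}
Put $R=\|h\|_2+\eta$. Since $s$ is real, $\im x^\nu=-\im h$, and so $\varepsilon(\nu)\le R$. Let $g=s-a^\nu$, and let $g_\caD$ be its restriction to the support $\caD$ of $a^\nu$. The triangle inequality on $\caD$ and Lemma~\ref{lem:sparse} at $\fku$ give
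\[
\|a^\nu\|_1+\|g\|_1-2\|g_\caD\|_1\le\|s\|_1\le\|x^\fku\|_1\le\|a^\fku\|_1+18L\eta.
\]
As $\|a^\nu\|_1=\|a^\fku\|_1$, it follows that $\|g\|_1\le2\sqrt S\|g\|_2+18LR$. Lemma~\ref{lem:sparse} at $\nu$ gives $\|g\|_2\le47R$ and $\|h\|_1\le\|g\|_1+18LR$. Since $\log N>4$,
\[
\|h\|_1\le(94\sqrt S+36L)R\le60LR.
\]
On the other hand, $\|F_\nu h\|_\caT=\|F_\nu s-y^0\|_\caT\le\sigma+\sH\le2\eta$. By Eq.~\eqref{eq:event},
\[
\|h\|_2\le2\eta+\gamma\|h\|_1\le2\eta+R/2.
\]
Thus $R\le6\eta$, which gives both bounds on $h$. Finally, Eq.~\eqref{eq:event} for the second sample yields
\[
\|F_\nu s-y'\|_{\caT_2}\le\|h\|_2+\gamma\|h\|_1+\sH\le9\eta<\stest.\qedhere
\]
\end{proof}

\paragraph{The lemma applies to the winner.}
Choose a trial shift $\nu_1$ with $|\nu_1-\fku|\le1/J$. For every $t\in[N]$,
\[
(F_{\nu_1}\xon)_t=e\big((\nu_1-\fku)t/N\big)\,\big(y^0_t-\rmi(F_\fku\xoff)_t\big).
\]
Using $|y^0_t|\le1$ and Eqs.~\eqref{eq:chord} and \eqref{eq:used}, we obtain
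\begin{equation}\label{eq:feasible}
\|F_{\nu_1}\xon-y\|_\caT\le2\pi/J+\soff+\sH<\sigma.
\end{equation}
Hence $\|s_{\nu_1}\|_1\le\|\xon\|_1$, and $s_{\nu_1}$ passes validation by Lemma~\ref{lem:key}. The winning score is therefore at most $\|\xon\|_1\le\sqrt N<N$. So $s_{\nu_*}$ is a feasible solution of 1-norm at most $\|\xon\|_1$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:winner}
\|s_{\nu_*}-x^{\nu_*}\|_2\le5\eta,\qquad\varepsilon(\nu_*)\le6\eta.
\end{equation}

\paragraph{The shift and the spectrum.}
Pass to the representative of $\fku$ with $|\nu_*-\fku|\le\frac12$. This leaves $\varepsilon(\fku)\le\eta$ unchanged. For $f\in\Fd$, Lemma~\ref{lem:grid} shows that the integer
\[
n_f(\nu_*)-n_f(\fku)=\fku-\nu_*+d_f(\fku)-d_f(\nu_*)
\]
has modulus at most $\frac12+7\eta/p_{\min}<1$, so it vanishes. Thus $a^{\nu_*}$ and $a^\fku$ are the same vector $a$, and $\nu_*-\fku=d_f(\fku)-d_f(\nu_*)$ for every $f\in\Fd$. Lemmas~\ref{lem:grid} and \ref{lem:sparse} and Eq.~\eqref{eq:winner} now give
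\[
|\nu_*-\fku|\,\|a\|_2\le\Delta(\fku)+\Delta(\nu_*)\le7\eta,\qquad\|s_{\nu_*}-a\|_2\le281\eta,\qquad\|\xon-a\|_2\le46\eta.
\]
As $\|a\|_2\ge p_{\min}\ge10^3\eta$, we have $\|\xon\|_2\le\frac87\|a\|_2$. Equation~\eqref{eq:concl} follows.

\paragraph{The energy.}
Because $\|s_{\nu_*}-a\|_\infty<300\eta$, the set $\caK$ is exactly the support of $a$. For $f\in\Fd$ we have $0\le Nf\le N-1$, $|\nu_*|\le\frac12$ and $|d_f(\nu_*)|<\frac12$. So $n_f(\nu_*)$ lies in $[N]$ without reduction modulo $N$. It is nondecreasing in $f$, and hence $\min\caK=n_{f_0}(\nu_*)$ for the least frequency $f_0=E_0/2\pi$. Therefore
\[
|E^*-E_0|=\frac{2\pi}N|d_{f_0}(\nu_*)|\le\frac{2\pi\Delta(\nu_*)}{Np_{f_0}}\le\frac{12\pi\eta}{Np_{\min}}.
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of technical lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:ingham}

For $1\le t\le N-1$, the definition of $F_\nu$ gives $(F_\nu\bar v)_t=e(\nu)\overline{(F_\nu v)_{N-t}}$. Taking $v=x^\nu$, we get
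\begin{equation}\label{eq:reflection}
2\rmi\,(F_\nu\im x^\nu)_t=y^0_t-e(\nu)\overline{y^0_{N-t}}=\sum_fp_f\big(1-e(-d_f(\nu))\big)\,e(ft).
\end{equation}
Let $A$ be the $N\times S$ matrix with $A_{0f}=0$ and $A_{tf}=e(ft)/\sqrt N$ for $t\ge1$ and $f\in\Fd$. Let $\kappa$ be its least singular value. In Eq.~\eqref{eq:reflection}, the residual terms sum to at most $2\rho$ in modulus. By Eq.~\eqref{eq:chord}, the vector of dominant coefficients has 2-norm at least $4\Delta(\nu)$. Hence
\begin{equation}\label{eq:kappa}
2\kappa\,\Delta(\nu)\le\varepsilon(\nu)\qquad\text{for all }\nu,
\end{equation}
and it suffices to show that $\kappa\ge\frac12$. We first prove a weaker bound and then improve it.

Put $\alpha=\pi/N$. Summing two geometric series gives
\[
W(\theta)\equiv\sum_{t=1}^{N-1}\sin(\alpha t)\,e^{\rmi\theta t}=\frac{(1+e^{\rmi N\theta})\sin\alpha}{2(\cos\theta-\cos\alpha)}.
\]
Thus $W(0)=\cot(\alpha/2)$, and for $k\ge1$ and $2k\alpha\le|\theta|\le\pi$,
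\[
|W(\theta)|\le\frac{\sin\alpha}{\cos\alpha-\cos2k\alpha}=\tfrac12\cot\big((k-\tfrac12)\alpha\big)-\tfrac12\cot\big((k+\tfrac12)\alpha\big).
\]
Since $\sin(\alpha t)\le1$, we have $N\|Ac\|_2^2\ge\sum_{f,g}c_f\bar c_g\,W(2\pi(g-f))$ for every $c\in\mathbb C^S$. Move from $f$ to its antipode in either direction. The $k$-th dominant frequency encountered is at angular distance at least $2k\alpha$, and $k\le S-1$. By telescoping, the moduli of the off-diagonal entries in each row of this Hermitian form sum to at most $\cot(\alpha/2)-\cot((S-\frac12)\alpha)$. Diagonal dominance, together with $\tan x\le4x/\pi$ on $[0,\pi/4]$, gives
\[
\kappa^2\ge N^{-1}\cot(\pi S/N)\ge1/(4S).
\]

Equation~\eqref{eq:kappa} at $\fku$ now yields $\Delta(\fku)\le\sqrt S\eta\le10^{-3}p_{\min}$. Let $B_{tf}=e((n_f(\fku)+\fku)t/N)/\sqrt N$ for $t\in[N]$ and $f\in\Fd$. The columns of $B$ are orthonormal. Treating the row $t=0$ separately, we bound the Frobenius norm by
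\[
\|A-B\|_{\mathrm F}^2\le\frac SN+4\pi^2\sum_{f\in\Fd}d_f(\fku)^2\le\frac1{50}+4\pi^2\cdot10^{-6}<\frac14.
\]
Hence $\kappa\ge\frac12$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:leak}

We drop the argument $\nu$ from $n_f$, $d_f$, $\Delta$ and $\varepsilon$. Expanding $e(d_ft/N)$ in its Taylor series,
\[
(y^0-F_\nu a^\nu)_t=\sum_{j\ge1}\frac{(-\rmi2\pi t/N)^j}{j!}\Big(F_\nu\sum_{f\in\Fd}p_fd_f^{\,j}\,\delta_{n_f}\Big)_t+\sum_{f\in\Fr}p_f\,e(ft).
\]
Parseval's identity, $|d_f|\le\frac12$ and Lemma~\ref{lem:grid} give
\[
\|x^\nu-a^\nu\|_2\le\sum_{j\ge1}\frac{(2\pi)^j}{j!}\,2^{1-j}\Delta+\rho=2(e^\pi-1)\Delta+\rho\le46\,\varepsilon.
\]

For the 1-norm, write $x^\nu=\sum_fp_fw^f$, where
\begin{equation}\label{eq:geometric}
w^f_{n_f+k}=\frac1N\sum_{t\in[N]}e\big((d_f-k)t/N\big),
\end{equation}
with indices taken modulo $N$. By Eq.~\eqref{eq:chord}, the entry with $k=0$ is within $\pi|d_f|$ of $1$, and for $0<|k|\le N/2$,
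\[
|w^f_{n_f+k}|=\frac{|1-e(d_f)|}{N\,|1-e((d_f-k)/N)|}\le\frac{2\pi|d_f|}{4(|k|-\frac12)}\le\frac{\pi|d_f|}{|k|}.
\]
Summing over $k$ gives
\begin{equation}\label{eq:leak}
\|w^f-\delta_{n_f}\|_1\le\pi|d_f|(3+2\log N)\le9|d_f|\log N.
\end{equation}
In particular $\|w^f\|_1\le9\log N$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:grid},
\[
\|x^\nu-a^\nu\|_1\le9\log N\Big(\sum_{f\in\Fd}p_f|d_f|+\rho\Big)\le9\log N\,(\sqrt S\Delta+\rho)\le18L\,\varepsilon,
\]
as claimed.\qed

\section{Sharpness of the bound on the grid shift}\label{app:example}

We exhibit signals satisfying all hypotheses of \cite[Theorem~2]{yzt} for which $|\nu_*-\fku|=\Omega(\sigma_0/\|\xon\|_2)$ while $\|\xon\|_2\to0$. The example applies to every $\stest>9\sigma$. This includes the value chosen in the proof in \cite{yzt}, which exceeds $4\pi\sigma$.

Let $N\to\infty$ and $S\to\infty$, with $S$ even and $S=o(\log^2N)$. Let $a$ be supported on $\caD=\{2,4,\dots,2S\}$, with value $1/(2S)$ on the lower half of $\caD$ and $3/(2S)$ on the upper half. Put $y^0=F_0a$. Then $\fku=0$, $\xon=a$, $\soff=\rho=0$ and $\|a\|_2^2=5/(4S)$. Take $\sigma=3\sigma_0$, $\sH=o(\sigma)$ and $rN=S^2\log^6N$. For each $N$, take $\sigma_0$ sufficiently small and then $J$ sufficiently large. By Lemma~\ref{lem:sample}, with probability tending to $1$ both samples satisfy Eq.~\eqref{eq:event} with $\gamma=L^{-1}(\log N)^{-1/8}=o(1/L)$.

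Parseval's identity and Eq.~\eqref{eq:chord} give $\|x^\nu-a\|_2^2\le4\pi^2\nu^2\|a\|_2^2\le50\nu^2/S$. Let $\phi(\nu)=\sum_{k\in\caD}\re(x^\nu-a)_k$. Summing and differentiating Eq.~\eqref{eq:geometric}, we find
\[
\phi'(0)=\frac\pi N\sum_{\substack{j,k\in\caD\\ j<k}}(a_j-a_k)\cot\frac{\pi(k-j)}N\le-\frac\pi N\cdot\frac{S^2}4\cdot\frac1S\cdot\frac N{8S}<-\frac1{11}.
\]
Put $\lambda=(1+10^{-5})\sigma/\sqrt S$ and $s=a-\lambda\sum_{k\in\caD}\delta_k$. At $\nu=S\lambda/550$,
\[
\|s-x^\nu\|_2^2=S\lambda^2+2\lambda\phi(\nu)+\|x^\nu-a\|_2^2\le S\lambda^2\Big(1-\frac1{6050}\Big)<(1-10^{-4})\sigma^2.
\]
The final inequality persists at a nearby trial shift $\nu$. Also $\|s-x^\nu\|_1=\caO(L\sigma)$ by Eq.~\eqref{eq:leak}. So $s$ is feasible at that shift by Eq.~\eqref{eq:event}, and $s_\nu$ passes validation by Lemma~\ref{lem:key}. It follows that $\|s_{\nu_*}\|_1\le\|s\|_1=1-S\lambda$, and thus
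\[
\|s_{\nu_*}-a\|_2\ge S^{-1/2}\sum_{k\in\caD}(a-s_{\nu_*})_k\ge\sqrt S\lambda=(1+10^{-5})\sigma.
\]
On the other hand, Lemma~\ref{lem:key} gives $\|s_{\nu_*}-x^{\nu_*}\|_1=\caO(L\sigma)$, so Eq.~\eqref{eq:event} yields $\|s_{\nu_*}-x^{\nu_*}\|_2\le(1+o(1))\sigma$. Therefore
\[
\sqrt{50/S}\,|\nu_*|\ge\|x^{\nu_*}-a\|_2\ge(10^{-5}-o(1))\sigma,
\]
that is, $|\nu_*-\fku|=\Omega(\sqrt S\sigma_0)=\Omega(\sigma_0/\|\xon\|_2)$.

\end{document}
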